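# Signal Thresholds for Separating Zero, Linear and Nonlinear Components of High-Dimensional Additive Models under Cellwise Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing consistency theorems for sorting the components of an additive model into zero, linear and nonlinear ones assume that the data are recorded correctly. We ask for the right classification on every data matrix obtained by changing a fraction $\varepsilon$ of the entries in each column, so that every observation may be affected. We determine, up to constants, the smallest slopes and the smallest departures from linearity that permit this. One linear program, followed by a clipped quadratic statistic, attains both thresholds. The result assumes Hölder smoothness $d>1/2$, sub-Gaussian errors, bounded variation and invertibility conditions on the design, a number of nonzero components below an explicit power of $n/\log p$, and known bounds for the model constants and for $\varepsilon$. With boundedly many nonzero components and signals bounded away from zero, density bounds and a sparse eigenvalue condition on the design suffice, and both $\log p/n$ and $\varepsilon$ may be small positive constants.

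*Key words and phrases:* Cellwise contamination, Dantzig selector, minimax separation, oracle property, polynomial splines, structure identification.

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent observations from the additive model
$$Y=F(X)+\xi,\qquad F(X)=\mu+\sum_{j=1}^pf_j(X_j),\tag{1.1}$$
where $X\in[0,1]^p$, each $f_j$ is centred ($\int_0^1f_j=0$), and at most $s$ of the $f_j$ are nonzero. Write
$$f_j(x)=\beta_j(x-\tfrac12)+g_j(x),\qquad \beta_j=12\int_0^1(x-\tfrac12)f_j(x)\,dx .$$
The $j$th component is *nonlinear* if $g_j\ne0$, *linear* if $g_j=0$ and $\beta_j\ne0$, and *zero* otherwise.

Lian, Liang and Ruppert (2015) showed that doubly penalized least squares recovers this classification with probability tending to one. Their theory has bounded $s$ and, with their choice of weights, signals bounded away from zero and $\log p=o(n^{1/2})$. It also takes all $n(p+1)$ entries of the data at face value. When $p$ is large, a few wrong entries per variable can leave no observation intact.

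We prove a stronger conclusion. Call an $n\times(p+1)$ array a *corruption* of the sample if it differs from the sample in at most $m=\varepsilon n$ entries of each column, the response included. The positions and the new values may depend on the whole sample. We require that, with probability at least $1-\alpha$, the classification be correct for all corruptions at once. The case $m=0$ is the original problem.

For $0<\alpha\le1/8$ and components of Hölder smoothness $d>1/2$, put
$$L=\log(p/\alpha),\qquad \eta=\varepsilon\{s+\sqrt{\log(1/\varepsilon)}\},$$
with $\eta=0$ if $m=0$, and
$$\rho_{\rm lin}=\sqrt{\frac Ln}+\eta,\qquad 
\rho_{\rm non}=\sqrt{\frac Ln}+\Big(\frac{\sqrt L}{n}\Big)^{\frac{2d}{4d+1}}+\eta^{\frac{2d+1}{2d+2}}.\tag{1.2}$$
We show that these are the minimax thresholds for $|\beta_j|$ and $\|g_j\|_2$. The result holds for sub-Gaussian errors and the designs described in Section 2.2, when $\rho_{\rm non}$ is below a constant and $s\le(n/L)^{\kappa/2}$ for some $\kappa<(2d-1)/(2d+2)$.

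Section 2.1 reviews earlier work, and Section 2.2 gives the procedure with the upper and lower bounds. Section 2.3 treats bounded $s$ under weaker design conditions and gives an oracle property. Tuning is discussed in Section 2.4 and examples in Section 3. The assumptions and all proofs are in the Appendix.

## 2. Robust Identification with Polynomial Splines

### 2.1. Related proposals

For fixed $p$, linear and nonlinear components were separated by Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012). After Lian, Liang and Ruppert (2015), Li, Wang and Nettleton (2019) added discrete covariates and confidence bands. They also assume a fixed number of nonzero components, signals bounded away from zero, and clean data.

The first two terms of $\rho_{\rm non}$ are known from nonparametric testing and from selection in Gaussian white noise (Ingster and Suslina (2003); Comminges and Dalalyan (2012); Butucea and Stepanova (2017)). For random designs and clean data, Wahl (2014) separates zero from nonzero components at this level by a search over subsets, with an extra factor $s^{1/(4d)}$ in the sample size.

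Cellwise outliers were studied by Alqallaf et al. (2009) and are surveyed by Hubert, Raymaekers and Rousseeuw (2026). Our corruption model is the distributed model of Chen, Caramanis and Mannor (2013). For linear regression with independent design entries, they recover the support with $\varepsilon$ of order $1/(\sqrt s\log p)$. In our class of unknown dependent designs, small fixed slopes already become undetectable when $\varepsilon$ is of order $1/s$.

Chatla and Mandal (2025) study robust variable selection in additive models. Nonparametric estimation with corrupted observations is treated by Du et al. (2018), Zhao and Wan (2023) and Li and Neykov (2026). A narrow bump that the adversary can erase is a familiar obstruction in that literature. It produces the last exponent in (1.2), and we claim no novelty for that exponent alone.

To our knowledge, the new points are identification at the testing rate from corrupted data, and the matching lower bound in $s\varepsilon$. In particular, (1.2) has no term mixing $n$ and $\varepsilon$, although such terms occur in robust testing of discrete distributions (Acharya, Sun and Zhang (2021)).

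Our initial estimator is a Dantzig selector (Candès and Tao (2007)) whose tolerance is enlarged for errors in the design, as in Rosenbaum and Tsybakov (2010). It constrains cumulative residuals, as do Stute (1997) in testing and Davies and Kovac (2001) in estimation. Our invertibility condition is a functional version of that of Ye and Zhang (2010).

### 2.2. Identification procedure

Let $q=\lceil d\rceil-1$ and $\gamma=d-q$. For a function $h$ on $[0,1]$, define
$$|h|_d=\max\Big\{|h'(0)|,\dots,|h^{(q)}(0)|,\ \sup_{x\ne y}\frac{|h^{(q)}(x)-h^{(q)}(y)|}{|x-y|^\gamma}\Big\},\qquad \|h\|_w=\sup_t\Big|\int_0^th\Big| .$$
On centred functions, $|\cdot|_d$ is equivalent to the usual Hölder norm, and $\|h\|_\infty\le4|h|_d$. Let $A$ bound $|\mu|$ and every $|f_j|_d$. Write $[x]_\tau$ for the projection of $x$ onto $[-\tau,\tau]$.

First project the recorded covariates onto $[0,1]$ and the recorded responses onto $[-\Gamma,\Gamma]$, where
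$$\Gamma=(4s+1)A+\sqrt{2\log(1/\varepsilon)}$$
and $\Gamma=\infty$ if $m=0$. Call the result $(\tilde Y_i,\tilde X_i)$.

Let $N=\lceil n^{2/\gamma}\rceil$. Let $\mathcal S$ consist of the centred splines whose $q$th derivative is continuous and piecewise linear with knots $\nu/N$. Consider the functions $h=h_0+\sum_jh_j(x_j)$, $h_j\in\mathcal S$, that satisfy
$$|h_0|\le A,\qquad \sum_j|h_j|_d\le sA,\qquad 
\max_j\sup_t\Big|\frac1n\sum_i\{\tilde Y_i-h(\tilde X_i)\}1\{\tilde X_{ij}\le t\}\Big|\le\lambda .\tag{2.1}$$
The initial estimator $\hat F=\hat\mu+\sum_j\hat f_j$ minimizes $\sum_j\max_\nu|\int_0^{\nu/N}h_j|$ subject to (2.1).

By convexity, the Hölder constant of a piecewise linear function is attained at two knots. So this is a linear program, of size polynomial in $n$ and $p$ for fixed $d$. We also use a *subset version*, in which $\hat F$ is any solution of (2.1) with at most $s$ nonzero components. It takes polynomial time when $s$ is bounded.

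Write $\hat f_j=\hat\beta_j(x-\frac12)+\hat g_j$ as in Section 1, and put $\hat F^{(j)}=\hat F-\hat g_j(x_j)$. Split the rows into fixed halves $\mathcal I_1,\mathcal I_2$, and split $[0,1]$ into equal bins $I_1,\dots,I_K$. Define
$$R^\iota_{j\nu}=\frac K{|\mathcal I_\iota|}\sum_{i\in\mathcal I_\iota}\{\tilde Y_i-\hat F^{(j)}(\tilde X_i)\}1\{\tilde X_{ij}\in I_\nu\},\qquad 
T_j=\frac1K\sum_{\nu=1}^K[R^1_{j\nu}]_\tau[R^2_{j\nu}]_\tau .$$
The tuning parameters are
$$\lambda=C_0\rho_{\rm lin},\qquad r=C_1\rho_{\rm non},\qquad K=\lceil C_2r^{-1/d}\rceil,\qquad \tau=r^{2d/(2d+1)}.\tag{2.2}$$
Declare $f_j$ nonlinear if $T_j>c_0r^2$. Otherwise declare it linear if $|\hat\beta_j|>C_3\lambda$, and zero if not.

The initial estimator need not be accurate to within $r$ in $L_2$. It is, however, accurate to order $\lambda$ in the norm $\|\cdot\|_w$, and this norm controls the bias that one component passes to another. Corruption adds to $R^\iota_j$ a vector of small $L_1$ norm, whose effect is limited by the clipping.

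The assumptions are listed in Appendix A.1. Conditions (c1)–(c3) require marginal densities bounded above and below, sub-Gaussian errors that may be heteroscedastic, and sparse Hölder components. Condition (c4) bounds the variation of the marginal densities $\pi_j$ and a measure $\bar v$ of pairwise dependence. Condition (c5) is a cone invertibility condition, (c5′) is its restriction to sparse functions, and (c6) is a sparse eigenvalue condition. The design conditions involve a constant $M$, and $V$ denotes total variation.

**Proposition 1.** *Assume (c1) and (c4).*

(i) *If (c6) holds, then (c5′) holds with constant $C(M)\sqrt s$.*

(ii) *Suppose the covariates form independent blocks of size at most $b$, and the inequality in (c6) holds for all additive functions of each block. Then (c5) holds with constant $C(M,b)$.*

(iii) *Let $\Lambda=\max_j\{\|1/\pi_j\|_\infty+V(1/\pi_j)\}$. If $\bar v\le1/(12\Lambda)$, then (c5) holds with constant $8\Lambda$.*

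**Theorem 1** (Structure identification). *Fix $d>1/2$ and $0<\kappa<(2d-1)/(2d+2)$. Assume (c1)–(c5) and $s\le(n/L)^{\kappa/2}$. There are positive constants $c_0,C_0,\dots,C_3$, depending only on $(d,\kappa,A,M)$, with the following property. If $r\le1$, then with probability at least $1-\alpha$, for every corruption and every $j$:*

(i) *a zero $f_j$ is declared zero, and a linear $f_j$ is not declared nonlinear;*

(ii) *a linear $f_j$ with $|\beta_j|>2C_3\lambda$ is declared linear, and an $f_j$ with $\|g_j\|_2\ge r$ is declared nonlinear;*

(iii) $|\hat\beta_j-\beta_j|\le C_3\lambda$.

*For the subset version, (c5′) can replace (c5).*

Part (i) corresponds to Theorem 1 of Lian, Liang and Ruppert (2015), and needs no lower bound on any signal. The next result shows that part (ii) cannot be improved beyond constants.

Let $\mathcal P(a_1,a_2)$ be the set of laws satisfying (c1)–(c5) whose linear components have $|\beta_j|\ge a_1$ and whose nonlinear components have $\|g_j\|_2\ge a_2$.

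**Theorem 2** (Lower bounds). *Let $d,\kappa,s$ be as in Theorem 1, let $M\ge10$, and suppose $\rho_{\rm non}\le1/3$. There is $c=c(d,\kappa,A)>0$ such that the following holds if $a_1\le c\rho_{\rm lin}$, or if $a_1\le c$ and $a_2\le c\rho_{\rm non}$. For every procedure there are a law in $\mathcal P(a_1,a_2)$ and a possibly randomized corruption under which some component is misclassified with probability greater than $\alpha$.*

*If the errors are restricted to be $N(0,1/4)$ and independent of $X$, the conclusion holds with $s\varepsilon$ in place of $\eta$ in the bounds on $a_1$ and $a_2$.*

### 2.3. The initial estimator and refitting for bounded sparsity

When $s$ is bounded and the signals are not small, the initial estimator suffices. No smoothness of the design is then needed.

**Theorem 3.** *Assume (c1)–(c3) and (c6), and use the subset version with $\lambda=C_0\rho_{\rm lin}\le1$. There are constants $C_0,C_4$, depending only on $(d,A,M,s)$, such that with probability at least $1-\alpha$, for every corruption,*
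$$\max_j\max\{|\hat\beta_j-\beta_j|,\ \|\hat g_j-g_j\|_2\}\le C_4\lambda^{1/4}.$$

Suppose all nonzero signals are at least a fixed $a>0$. Take $\alpha=e^{-cn}$, and threshold first $\|\hat g_j\|_2$ and then $|\hat\beta_j|$ at $C_4\lambda^{1/4}$. For a small $c=c(a,d,A,M,s)$ and large $n$, this identifies the structure with probability at least $1-e^{-cn}$ whenever
$$\log p\le cn\qquad\text{and}\qquad\varepsilon\le c .$$

We now refit the selected model. Let $\mathcal V$ consist of the additive functions with an intercept, a linear term for each covariate declared linear, and a centred spline for each covariate declared nonlinear. The splines have degree $\lceil d\rceil$ and $K_0\asymp n^{1/(2d+1)}$ equally spaced knots. Put $|h|_+=|h_0|+\sum_j\|h_j\|_\infty$. Let $\tilde h$ minimize
$$\sup_{\phi\in\mathcal V,\ |\phi|_+\le1}\Big|\frac1n\sum_i\{\tilde Y_i-h(\tilde X_i)\}\phi(\tilde X_i)\Big|\tag{2.3}$$
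over $h\in\mathcal V$ with $|h|_+\le(4s+2)A$.

Let $\tilde\beta$ be the vector of slopes of the linear terms of $\tilde h$, and $\beta$ the true vector. Let $\beta^o$ be the least squares estimator that uses the true structure and the uncorrupted sample.

**Theorem 4** (Oracle property). *Let $n\to\infty$ with $s$ and the number of linear components fixed, and $\varepsilon\le1/2$. Assume (c1)–(c3), (c6) and the smooth projection condition (c7). Suppose that, with probability tending to one, the classification is correct for every corruption. Then, uniformly over corruptions,*
$$\|\tilde\beta-\beta^o\|=O_p(\eta).$$
*If also $\sqrt n\,\eta\to0$ and ${\rm Var}(\xi\mid X)=\sigma^2$, then $\sqrt n\,\Xi^{1/2}(\tilde\beta-\beta)\to N(0,\sigma^2I)$ in distribution, with $\Xi$ as in (c7).*

### 2.4. Tuning parameters

The choices in (2.2) use $d$ and upper bounds for $s$, $m$, $A$, $M$ and the error scale. We prove no guarantee for a data-driven choice.

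A bound on $m$ cannot be learned from the data. For $m\ge6\log(4n)$, the proof of Theorem 2 produces corrupted samples with $f_1=0$ that coincide, with probability at least $3/4$, with clean samples in which $f_1$ has slope of order $\eta$. A procedure protected at level $m$ therefore cannot reliably detect such slopes even in clean data.

## 3. Examples

### 3.1. Twice differentiable components

Take $d=2$, $\alpha=1/n$ and $p$ polynomial in $n$. Theorem 1 allows $s=O(n^{1/4-\delta})$ for any $\delta>0$, and
$$\rho_{\rm non}\asymp(\sqrt{\log n}/n)^{4/9}+\eta^{5/6}.$$
The first term is smaller than the rate $n^{-2/5}$ at which a single component can be estimated. Up to logarithmic factors, $\rho_{\rm non}$ keeps its clean order for $m$ up to $n^{7/15}/s$, and $\rho_{\rm lin}$ does so for $m$ up to $n^{1/2}/s$. Once $pm\ge n$, every row may contain a wrong entry.

### 3.2. Designs

Suppose the marginals are uniform and the pair densities are $1+\theta_{jk}(2x-1)(2x'-1)$. Proposition 1(iii) applies if, for each $j$, the $s$ largest $|\theta_{jk}|$ sum to at most $1/24$.

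Proposition 1(ii) allows strong dependence within small blocks. For bounded $s$, Proposition 1(i) shows that the subset version attains (1.2) under (c1), (c6) and uniformly Lipschitz pair densities.

## 4. Conclusion and Discussion

Under (c1)–(c5) and the stated range of $s$, the thresholds for structure identification from cellwise corrupted data are given by (1.2). Sparsity does not enter the sampling terms. It multiplies the corruption level, and this is unavoidable even with Gaussian errors.

Several questions remain. The term $\varepsilon\sqrt{\log(1/\varepsilon)}$ is shown to be necessary only when the error law may depend on $X$. For Gaussian errors our bounds therefore match when $s\gtrsim\sqrt{\log(1/\varepsilon)}$, and otherwise differ by at most a factor $\sqrt{\log(1/\varepsilon)}$. We do not know whether (c4) or the restriction on $s$ can be removed. Nor do we claim that the factor $s$ is needed when the wrong entries all lie in the same $m$ rows.

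## Appendix

### A.1. Assumptions and standard tools

For $\Delta=\Delta_0+\sum_j\Delta_j(x_j)$ with bounded centred $\Delta_j$, put
$$u(\Delta)=\max_j\|\Delta_j\|_w,\qquad v(\Delta)=\max_j\sup_t|E\Delta(X)1\{X_j\le t\}| .$$

- **(c1)** Each $X_j$ has a density $\pi_j$ with $1/M\le\pi_j\le M$.
- **(c2)** $E(\xi\mid X)=0$ and $E(e^{\xi^2}\mid X)\le2$. The second condition fixes the scale of $Y$.
- **(c3)** $d>1/2$, $|\mu|\le A$ and $|f_j|_d\le A$. At most $s$ components are nonzero, where $1\le s\le\min(n,p)$.
- **(c4)** $V(\pi_j)\le M$, and each pair of covariates has a density $\pi_{jk}$. With $c_{jk}(x,x')=\pi_{jk}(x,x')-\pi_j(x)\pi_k(x')$ and $v_{jk}=\sup_xV(c_{jk}(x,\cdot))$,
$$\bar v:=\max_j\ \max_{J\not\ni j,\ |J|\le s}\ \sum_{k\in J}v_{jk}\le M.$$
- **(c5)** $u(\Delta)\le Mv(\Delta)$ whenever $\sum_j\|\Delta_j\|_w\le3s\,u(\Delta)$.
- **(c5′)** $u(\Delta)\le Mv(\Delta)$ whenever at most $2s$ of the $\Delta_j$ are nonzero.
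- **(c6)** $\sum_j{\rm Var}\,\Delta_j(X_j)\le M\,{\rm Var}\,\Delta(X)$ whenever at most $2s$ of the $\Delta_j$ are nonzero.
- **(c7)** For each linear covariate $X_j$, its $L_2$ projection onto the constants and the additive functions of the nonlinear covariates has components with $|\cdot|_d\le M$. We write $Z$ for the vector of residuals from these projections, and $\Xi=EZZ^T$.

We write $P_n$ for the average over the clean sample, and $P$ for expectation over a new observation with all estimators held fixed. The constants $c,C$ may change from line to line. They never depend on $C_1$.

Integration by parts gives
$$\|h_1h_2\|_w\le\{\|h_1\|_\infty+V(h_1)\}\|h_2\|_w,\qquad \Big|\int h_1h_2\Big|\le V(h_1)\|h_2\|_w\ \text{ if }\int h_2=0.\tag{A.1}$$
We use the interpolation inequality (Hörmander (1976, Theorem A.5))
$$\|h\|_{C^a}\le C\|h\|_\infty^{1-a/b}\|h\|_{C^b}^{a/b},\qquad0<a\le b,\tag{A.2}$$
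where integer orders are understood in the Lipschitz sense.

Expand $h=\sum_{l\ge0}c_l\cos(\pi lx)$. Put $t_l=4+4\log(1+l)$ and $\|h\|_*=\sum_l|c_l|t_l^2$. For $1/2<a\le1$, Bernstein's estimate (Katznelson (2004, Section I.6)), applied to the even extension of $h$, gives
$$\sum_{2^i\le l<2^{i+1}}|c_l|\le C2^{i(1/2-a)}\|h\|_{C^a}.$$
Hence $\|h\|_*\le C\|h\|_{C^a}$ for each $a>1/2$. Take $a=d-\kappa(d+1)>1/2$ and apply (A.2) to the primitive of $h$. For centred $h$ this yields
$$\|h\|_*\le C\|h\|_w^\kappa|h|_d^{1-\kappa}.\tag{A.3}$$

Finally, let $Z_n=\sup_\phi|(P_n-P)\phi|$ over a separable class of functions bounded by $b$, with variances at most $\sigma^2$. By Bousquet (2002), with probability at least $1-e^{-x}$,
$$Z_n\le2EZ_n+C\sigma\sqrt{x/n}+Cbx/n.\tag{A.4}$$

### A.2. Proof of Proposition 1

Define
$$G_{jk}h(x)=E\{h(X_k)\mid X_j=x\}-Eh(X_k)=\pi_j(x)^{-1}\int c_{jk}(x,x')h(x')\,dx' .$$
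This operator annihilates constants, so (A.1) gives
$$\|\pi_jG_{jk}h\|_\infty\le v_{jk}\Big\|h-\int h\Big\|_w\le2v_{jk}\|h\|_w.\tag{A.5}$$
If the numbers $\|\Delta_k\|_w$ are at most $u$ and sum to at most $3su$, then considering the $3s$ largest $v_{jk}$ shows that
$$\sum_{k\ne j}v_{jk}\|\Delta_k\|_w\le3\bar vu.\tag{A.6}$$

Let $v=v(\Delta)$ and $\bar\Delta_j=\Delta_j-E\Delta_j(X_j)$, and put
$$\omega_j=E(\Delta\mid X_j)-E\Delta=\bar\Delta_j+\sum_{k\ne j}G_{jk}\bar\Delta_k .$$
Then $\|\pi_j\omega_j\|_w\le2v$ and $\|\Delta_j\|_w\le2\|\bar\Delta_j\|_w$.

For (iii), (A.1), (A.5) and (A.6) give $u(\Delta)\le2\Lambda\{2v+3\bar vu(\Delta)\}$. Hence $u(\Delta)\le8\Lambda v$.

For (i), let $J$ index the nonzero components and put $y_j=\omega_j-\bar\Delta_j$. Then $Ey_j(X_j)=0$, and for $j\in J$,
$$y_j+\sum_{k\in J\setminus\{j\}}G_{jk}y_k=\sum_{k\in J\setminus\{j\}}G_{jk}\omega_k .$$
Since $\|\omega_k\|_w\le Cv$, the right side is bounded by $Cv$. Multiply by $y_j(X_j)$, take expectations and sum over $J$. This gives
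$${\rm Var}\sum_{j\in J}y_j(X_j)\le Cv\sum_{j\in J}E|y_j(X_j)| .$$
By (c6) and the Cauchy–Schwarz inequality, $\sum_JEy_j^2\le C|J|v^2$. Therefore
$$\|\Delta_j\|_w\le2\|\omega_j\|_w+2\|y_j\|_2\le C|J|^{1/2}v .$$

For (ii), $G_{jk}=0$ between blocks, so the same argument applies with $J$ equal to each block in turn. ∎

### A.3. The initial estimator

Assume (c1)–(c3), $\lambda\le1$ and $C_0\ge2$. Then $\varepsilon_*:=\varepsilon+L/n\le1/2$. Put
$$B=\sqrt{2\log(1/\varepsilon_*)},\qquad \xi^B=[\xi]_B,\qquad Y^B=F(X)+\xi^B .$$
Note that $|Y^B|\le\Gamma$. On $\{|\xi|>B\}$ we have $\xi^2\ge B^2+|\xi-\xi^B|$. Hence
$$E(e^{|\xi-\xi^B|}\mid X)\le1+2\varepsilon_*^2,\qquad |E(\xi^B\mid X)|\le E(|\xi-\xi^B|\mid X)\le2\varepsilon_*^2.\tag{A.7}$$

Let $\phi_{kl}=\cos(\pi lX_k)$. Let $\mathcal E_1$ be the event that, for all $j,k,l$,
$$P_n|\xi-\xi^B|\le5\varepsilon_*,\qquad \sup_t|P_n\xi1\{X_j\le t\}|\le C\sqrt{L/n},$$
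$$\sup_t|(P_n-P)\phi_{kl}1\{X_j\le t\}|\le Ct_l\sqrt{L/n}.$$

The first bound fails with probability at most $e^{-4L}$, by (A.7) and Markov's inequality. So does the second for each $j$, by Doob's inequality for sub-Gaussian partial sums, conditionally on the design. The third supremum has mean $O(n^{-1/2})$, by symmetrization and Doob's inequality. The bounded differences inequality then gives failure probability at most $e^{-t_lL}$.

Since $L\ge2$, we have $\sum_le^{-t_lL}\le2e^{-4L}$. Thus $\Pr(\mathcal E_1^c)\le4p^2e^{-4L}\le\alpha/2$. The event $\mathcal E_1$ depends only on the clean sample.

**Lemma 1.** *On $\mathcal E_1$, for every corruption, every set $\mathcal I$ of rows, every $j$ and every additive $h$ with $|h|_+\le Cs$, the signed measures*
$$\frac1n\sum_{i\in\mathcal I}\{\tilde Y_i-h(\tilde X_i)\}\delta_{\tilde X_{ij}}\qquad\text{and}\qquad\frac1n\sum_{i\in\mathcal I}\{Y_i^B-h(X_i)\}\delta_{X_{ij}}$$
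*differ by at most $C(\eta+L/n)$ in total variation.*

*Proof.* If the $i$th response is unchanged, then $|\tilde Y_i-Y_i^B|\le|\xi_i-\xi_i^B|$. Otherwise $|\tilde Y_i-Y_i^B|\le2\Gamma$. By additivity,
$$\sum_i|h(\tilde X_i)-h(X_i)|\le2m\sum_k\|h_k\|_\infty .$$
Moving the at most $m$ atoms with $\tilde X_{ij}\ne X_{ij}$ costs at most $2m(\Gamma+|h|_+)/n$. The total is at most $5\varepsilon_*+4\varepsilon(\Gamma+|h|_+)$, where the last term is absent if $m=0$. ∎

**Lemma 2.** *Let $C_0$ be large enough. On $\mathcal E_1$, both versions of $\hat F$ exist for every corruption. With $\Delta=F-\hat F$ and $\Theta=1+\sum_k\|\Delta_k\|_*$,*
$$v(\Delta)\le C\lambda+C\Theta\sqrt{L/n}.\tag{A.8}$$
*Under the assumptions of Theorem 1, moreover,*
$$u(\Delta)+v(\Delta)+\Theta\sqrt{L/n}+\max_j\sum_{k\ne j}v_{jk}\|\Delta_k\|_w\le C\lambda.\tag{A.9}$$

*Proof.* Define $f_j^\circ\in\mathcal S$ by interpolating $f_j^{(q)}$ linearly at the knots, keeping the derivatives at zero, and centring. Then $|f_j^\circ|_d\le|f_j|_d$ and $\|f_j^\circ-f_j\|_\infty\le2|f_j|_d/n^2$.

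By Lemma 1 and the definition of $\mathcal E_1$, the cumulative residuals of $\mu+\sum_jf_j^\circ$ are at most $C\rho_{\rm lin}$, with $C$ independent of $C_0$. This function therefore satisfies (2.1) for large $C_0$. It has at most $s$ nonzero components.

Lemma 1 applied to $\hat F$ gives $|P_n(\xi^B+\Delta)1\{X_j\le t\}|\le C\lambda$, and so $|P_n\Delta1\{X_j\le t\}|\le C\lambda$. Expanding each $\Delta_k$ in cosines and using $|\Delta_0|\le2A$ gives (A.8).

Now put $u=\max\{u(\Delta),\lambda\}$. We claim that
$$\sum_k\|\Delta_k\|_w\le3su.\tag{A.10}$$
This is immediate for the subset version. For the linear program, each term of the objective differs from $\|h_j\|_w$ by at most $4|h_j|_d/N$. Comparison with the $f_j^\circ$ therefore gives
$$\sum_j\|\hat f_j\|_w\le\sum_j\|f_j\|_w+6A/n\le\sum_j\|f_j\|_w+\lambda .$$
With $S=\{j:f_j\ne0\}$, it follows that $\sum_{j\notin S}\|\Delta_j\|_w\le\sum_{j\in S}\|\Delta_j\|_w+\lambda$. This proves (A.10).

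By (A.3), (A.10), Hölder's inequality and $\sum_k|\Delta_k|_d\le2sA$, we have $\Theta\le1+Csu^\kappa$. The condition on $s$ gives $s\sqrt{L/n}\le\lambda^{1-\kappa}$. Hence
$$v(\Delta)+\Theta\sqrt{L/n}\le C\lambda^{1-\kappa}u^\kappa .$$
If $u>\lambda$, then (c5) applies by (A.10), or (c5′) applies for the subset version. It gives $u\le C\lambda^{1-\kappa}u^\kappa$. So $u\le C\lambda$ in all cases. Together with (A.6), this proves (A.9). ∎

### A.4. Proof of Theorem 1

Take $C_1\ge C_0$, so that $\lambda\le r\le1$. By (A.1), $|\hat\beta_j-\beta_j|\le12\|\Delta_j\|_w$. Lemma 2 therefore gives part (iii) and fixes $C_3$. It remains to show that $T_j\le c_0r^2$ when $g_j=0$, and $T_j>c_0r^2$ when $\|g_j\|_2\ge r$.

We identify vectors in $\mathbb R^K$ with step functions on the bins, and use the norms and inner product of functions on $[0,1]$. For a given $j$, define the nonrandom quantities
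$$\theta_\nu=K\int_{I_\nu}g_j\pi_j,\qquad U=\{\nu:|\theta_\nu|\le\tau/2\},\qquad\Omega=\|[\theta]_\tau\|_2 .$$

**Lemma 3.** *There are $C_2$ and $c_1>0$, depending only on $(d,A,M)$, such that $\|g_j\|_2\ge r$ implies $\Omega^2\ge c_1r^2$.*

*Proof.* Write $g=g_j$ and $H=\|g\|_\infty$, and note that $|g|_d\le CA$.

Suppose first that $H>\tau$. By (A.2) with $a=\min(d,1)$ and $b=d$, the function $g$ has constant sign and modulus at least $H/2$ on an interval of length $cH^{1/d}\ge c\tau^{1/d}$. Since $\tau\ge r$, we have $K\tau^{1/d}\ge C_2$. For large $C_2$, the interval contains at least $cK\tau^{1/d}/2$ whole bins. On each of them $|\theta_\nu|\ge\tau/(2M)$. Thus $\Omega^2\ge c\tau^{2+1/d}=cr^2$.

Suppose next that $H\le\tau$. Then $|\theta_\nu|\le M\tau$, so $\Omega\ge\|\theta\|_2/M$. Let $\Pi$ denote averaging over bins. By (c1),
$$\|\theta\|_2\ge\|\Pi g\|_2/M-M\|g-\Pi g\|_2 .$$
Group the bins into blocks of between $N_0$ and $2N_0$ consecutive bins, where $N_0\le C_2$. On each block, $g$ is within $C(N_0/K)^d$ of a polynomial $Q$ of degree at most $q$. The Poincaré and Markov inequalities give, in $L_2$ of the block,
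$$\|Q-\Pi Q\|\le K^{-1}\|Q'\|\le CN_0^{-1}\|Q\| .$$
Summing over blocks and using $\|g\|_2\ge r$, we obtain
$$\|g-\Pi g\|_2\le C\{N_0^{-1}+(N_0/C_2)^d\}\|g\|_2 .$$
Choose $N_0$, and then $C_2$, so that the right side is at most $\|g\|_2/(4M^2)$. Then $\|\theta\|_2\ge r/(2M)$. ∎

Put $\chi=1+\sqrt{K/L}$ and $\vartheta=\sqrt{K\log(2K)/L}$, and define the norm
$$\|z\|_\diamond=\min_{z=z'+z''}\{\|z'\|_\infty/\vartheta+\|z''\|_2\}.$$
Let $\mathcal W$ consist of $\xi^B$, with weight $t_W=4$, and the $\phi_{kl}$, with weights $t_W=t_l$. For $W\in\mathcal W$, let $z^\iota(W)$ have entries $K(P_{\mathcal I_\iota}-P)W1\{X_j\in I_\nu\}$, where $P_{\mathcal I_\iota}$ averages over a clean half-sample.

**Lemma 4.** *On an event $\mathcal E_2$ of probability at least $1-\alpha/2$, determined by the clean sample, the following hold for all $j$, $\iota$ and $W,W'\in\mathcal W$:*
$$\|z^\iota(W)\|_\diamond\le Ct_W\sqrt{L/n},\qquad \|z^\iota(W)\|_2\le Ct_W\chi\sqrt{L/n},$$
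$$|\langle\theta1_U,z^\iota(W)\rangle|\le Ct_W\Omega\sqrt{L/n},\qquad |\langle z^1(W)1_U,z^2(W')\rangle|\le Ct_W^2t_{W'}\chi L/n .$$

*Proof.* We have $K\le C(n/L)^{1/(2d)}$ and $B^2\le2\log(n/L)$. Since $d>1/2$, it follows that
$$KB^2\{L+\log(2K)\}\le Cn.\tag{A.11}$$
For a step function $h$ with $\|h\|_2\le1$,
$$\langle h,z^\iota(W)\rangle=(P_{\mathcal I_\iota}-P)Wh(X_j).$$
The summand has variance at most $M$ and is bounded by $B\sqrt K$. Let $\mathcal H$ be a fixed set of such $h$, and let $t\ge1$. By (A.4) and (A.11), with probability at least $1-e^{-tL}$,
$$\sup_{\mathcal H}|\langle h,z^\iota(W)\rangle|\le2E\sup_{\mathcal H}|\langle h,z^\iota(W)\rangle|+Ct\sqrt{L/n}.$$
We apply this four times.

1. The dual unit ball of $\|\cdot\|_\diamond$ is $\{h:\vartheta\|h\|_1\le1,\ \|h\|_2\le1\}$. Bernstein's inequality and (A.11) give $E\|z^\iota(W)\|_\infty\le C\sqrt{K\log(2K)/n}$. So the expected supremum over this ball is at most $C\sqrt{L/n}$.
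2. For the unit ball of $\|\cdot\|_2$, the expected supremum is at most $C\sqrt{K/n}$.
3. For a single $h$ it is at most $C/\sqrt n$. Use $h$ proportional to $\theta1_U$, and note that $\|\theta1_U\|_2\le\Omega$.
4. Condition on the first half-sample, and use $h$ proportional to $z^1(W)1_U$.

Take $t=t_W$ in the first three cases, and $t=t_W+t_{W'}\le t_Wt_{W'}$ in the fourth. Since $\sum_We^{-t_WL}\le3pe^{-4L}$, the total failure probability is at most $18p^2e^{-4L}+9p^3e^{-8L}\le\alpha/2$. ∎

We now work on $\mathcal E_1\cap\mathcal E_2$, with an arbitrary corruption.

*Step 1: sizes of the error terms.* By (2.2),
$$L/n\le(r/C_1)^2,\qquad\sqrt L/n\le(r/C_1)^{2+1/(2d)},\qquad\eta\le(r/C_1)^{1+1/(2d+1)} .$$
Also $\sqrt K\le Cr^{-1/(2d)}$, and $2/(2d+1)>1/(2d)$ because $d>1/2$. Hence, with $\delta=C/C_1$,
$$\chi\lambda^2\le C\Big(\frac Ln+\frac{\sqrt{KL}}n+\eta^2\sqrt K\Big)\le\delta r^2,\qquad\tau(\eta+L/n)\le\delta r^2.\tag{A.12}$$
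Since $\tau^2=r^{2-2/(2d+1)}$, we also have
$$\lambda^2\vartheta^2\le\delta r^2\sqrt K\log(2K)\le C\delta\tau^2.\tag{A.13}$$

*Step 2: decomposition of the bin means.* We have $Y^B-\hat F^{(j)}(X)=\xi^B+g_j(X_j)+D(X)$, where
$$D=\Delta_0+\sum_{k\ne j}\Delta_k+(\beta_j-\hat\beta_j)(x_j-\tfrac12).$$
Therefore
$$R^\iota_j=\theta+b+z^\iota+e^\iota .$$
Here $b_\nu=KP(\xi^B+D)1\{X_j\in I_\nu\}$, the vector $z^\iota$ contains the centred clean bin means of $\xi^B+g_j+D$, and $\|e^\iota\|_1\le C(\eta+L/n)$ by Lemma 1.

With $\hat F$ held fixed,
$$E(D\mid X_j=x)=E\Delta-E\Delta_j(X_j)+(\beta_j-\hat\beta_j)(x-\tfrac12)+\sum_{k\ne j}G_{jk}\Delta_k(x).$$
So (A.1), (A.5), (A.7) and (A.9) give $\|b\|_\infty\le C\lambda$.

The cosine expansions give $\xi^B+g_j+D=\sum_Wc_WW$, with uniform convergence and $\sum_W|c_W|t_W^2\le C\Theta$. The coefficients depend on the data and on the corruption. This causes no difficulty, because Lemma 4 holds for all $W$ at once. Summing its bounds and using $\Theta\sqrt{L/n}\le C\lambda$, we get
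$$\|z^\iota\|_\diamond\le C\lambda,\quad\|z^\iota\|_2\le C\chi\lambda,\quad|\langle\theta1_U,z^\iota\rangle|\le C\lambda\Omega,\quad|\langle z^11_U,z^2\rangle|\le C\chi\lambda^2.\tag{A.14}$$

By the first of these bounds and (A.13), for large $C_1$ there are vectors $y^\iota$ with
$$\|y^\iota\|_\infty\le\tau/4,\qquad\|z^\iota-y^\iota\|_2\le C\lambda .$$
By the Cauchy–Schwarz inequality, the last three bounds in (A.14) also hold for the $y^\iota$.

*Step 3: the clipped product.* Put $x^\iota=[\theta+y^\iota]_\tau$. Clipping is 1-Lipschitz and bounded by $\tau$. Removing $e^1$ and $e^2$ therefore changes $T_j$ by at most $\tau(\|e^1\|_1+\|e^2\|_1)\le C\delta r^2$.

The vector $b+z^\iota-y^\iota$ has $L_2$ norm at most $C\lambda$, and $\|x^\iota\|_2\le\Omega+C\chi\lambda$. Removing these vectors as well, and using (A.12), gives
$$|T_j-\langle x^1,x^2\rangle|\le C(\lambda\Omega+\delta r^2).$$

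On $U$ no clipping occurs in $x^\iota$. By (A.14), these bins contribute $\|\theta1_U\|_2^2+O(\lambda\Omega+\delta r^2)$ to $\langle x^1,x^2\rangle$. Off $U$, both $x^1_\nu$ and $x^2_\nu$ have the sign of $\theta_\nu$ and modulus at least $\tau/4$. Their product is then at least $[\theta_\nu]_\tau^2/16$. Since $\lambda^2\le\delta r^2$,
$$T_j\ge\Omega^2/16-C(\lambda\Omega+\delta r^2)\ge\Omega^2/32-C\delta r^2 .$$

If $g_j=0$, then $\Omega=0$ and $U$ contains every bin, so $|T_j|\le C\delta r^2$. If $\|g_j\|_2\ge r$, Lemma 3 gives $T_j\ge(c_1/32-C\delta)r^2$. Take $c_0=c_1/64$, and then $C_1$ so large that $C\delta<c_0$. ∎

### A.5. Proof of Theorem 2

It suffices to treat each term of (1.2) separately. Fix a nonzero smooth function $\psi$, supported inside $(0,1)$, with $\|\psi\|_\infty\le1$ and $\int\psi=\int x\psi=0$. Unless stated otherwise, the covariates are independent and uniform, and $\xi\sim N(0,1/4)$ is independent of them. This design satisfies (c5) by Proposition 1(iii).

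*Sampling terms.* Let $Q_0$ be the law of the sample when $F=0$, and $Q_j$ its law when $F=f(x_j)$. For $f=c\sqrt{L/n}\,(x-\frac12)$ or $f=c\sqrt{L/n}\,\psi$, with $c$ small,
$${\rm KL}(Q_j,Q_0)=2n\|f\|_2^2\le L/8 .$$

For the testing term, take $K=\lceil(n^2/L)^{1/(4d+1)}\rceil\le n$ and $h=cK^{-d}$. Let $Q_j$ be the mixture over independent random signs $\sigma_\nu$ of the models with
$$f_\sigma(x)=h\sum_{\nu=1}^K\sigma_\nu\psi(Kx-\nu+1).$$
For small $c$, $|f_\sigma|_d\le A$. Each $f_\sigma$ is orthogonal to the linear functions, and $\|f_\sigma\|_2\asymp(\sqrt L/n)^{2d/(4d+1)}$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$E_{Q_0}\Big(\frac{dQ_j}{dQ_0}\Big)^2=E_{\sigma,\sigma'}\Big(\int e^{4f_\sigma f_{\sigma'}}\Big)^n\le\exp\Big(\frac{8n^2h^4}K+16nh^4\Big)\le e^{24c^4L}.$$
So again ${\rm KL}(Q_j,Q_0)\le L/8$.

The $p+1$ hypotheses have different structures. Birgé's lemma (Massart (2007, Corollary 2.18)) bounds the smallest probability of a correct decision by
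$$\max\Big\{\frac{2e}{2e+1},\ \frac{L/8}{\log(1+p)}\Big\}.$$
If $p\ge1/\alpha$, this is less than $7/8\le1-\alpha$. If $p<1/\alpha$, use the fact that the two errors in testing $Q_0$ against $Q_1$ sum to at least $\frac12e^{-{\rm KL}(Q_1,Q_0)}$ (Tsybakov (2009, Lemma 2.6)). One of them is then at least $\alpha^{1/4}/4>\alpha$.

*Reduction of the corruption terms to a coupling.* Suppose $m<6\log(4n)$. Since $s\le n^{\kappa/2}$ and $\kappa<2d/(2d+1)$,
$$\eta\le\eta^{(2d+1)/(2d+2)}\le Cn^{-1/2}.$$
The sampling terms then suffice. So assume $m\ge6\log(4n)$.

Let $\eta_0$ be $s\varepsilon$ or $\varepsilon\sqrt{\log(1/\varepsilon)}$, and put $\ell=\eta_0^{1/(d+1)}\le1$. For a small constant $c_2$, take
$$g(x)=c_2\eta_0(x-\tfrac12)\qquad\text{or}\qquad g(x)=c_2\ell^d\psi(x/\ell).$$
The first function has slope $c_2\eta_0$. The second is orthogonal to the linear functions and has $L_2$ norm of order $\eta_0^{(2d+1)/(2d+2)}$. Both satisfy
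$$\|g\|_1\le c_2\eta_0,\qquad\|g\|_\infty\le c_2\eta_0^{1/3},\qquad V(g)+|g|_d\le Cc_2 .$$

We construct two laws in the class, one with $f_1=0$ and one with $f_1=g$. We couple single observations from them so that only $s$ specified columns can differ, each with probability at most $\varepsilon/2$.

Given such a coupling, apply it independently to the $n$ rows. By Chernoff's bound, some column differs in more than $m$ rows with probability at most $se^{-m/6}\le1/4$. Under the first law, let the adversary report the coupled second sample whenever this is allowed. Under the second law, let it do nothing. The two error probabilities then sum to at least $3/4$, so one exceeds $\alpha$.

*The term $s\varepsilon$.* If $s=1$, compare $F=0$ with $F=g(x_1)$ and couple the responses maximally given $X$. They differ with probability at most $C\|g\|_1\le\varepsilon/2$.

Let $s\ge2$ and $F_0=A\sum_{k=2}^s(x_k-\frac12)$. The idea is to transfer the effect of $X_1$ to the other active covariates, a small part to each. Fix a smooth density $\zeta\le4$ supported in $[1/4,3/4]$. Put $\bar\zeta=(4-\zeta)/3$, so that $\frac14\zeta+\frac34\bar\zeta=1$ on $[0,1]$.

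Draw $X_1$ and the $X_k$, $k>s$, independently and uniformly. Independently draw $J\subset\{2,\dots,s\}$, including each index independently with probability $1/4$. Put
$$N_J=\max\{|J|,(s-1)/8\},\qquad\omega=\frac{g(X_1)}{AN_J}.$$
For small $c_2$, $|\omega|\le1/4$. Given these draws, define laws $Q^{(i)}$, $0\le i\le|J|$, as follows. The variables $X_2,\dots,X_s$ are independent. They have density $\bar\zeta$ outside $J$, density $\zeta(\cdot-\omega)$ for the first $i$ members of $J$, and density $\zeta$ for the other members. The response is
$$Y=F_0(X)+(1-i/N_J)g(X_1)+\xi .$$
After averaging over the draws, $Q^{(0)}$ is the model with uniform design and $F=F_0+g(x_1)$.

Let $k$ be the $i$th member of $J$. Because $A\omega=g(X_1)/N_J$, the variables other than $X_k$, including $Y$, have the same joint law under $Q^{(i-1)}$ and $Q^{(i)}$. The total variation distance between these two laws is at most
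$$C|\omega|+C|g(X_1)|/N_J\le C|g(X_1)|/s .$$
Couple the conditional laws of $X_k$ given the other variables maximally. Then only $X_k$ can change, and it does so with probability equal to this distance. Compose these couplings for $i=1,\dots,|J|$.

The remaining offset $(1-|J|/N_J)g(X_1)$ vanishes unless $|J|<(s-1)/8$. By Chebyshev's inequality, that event has probability at most $12/(s-1)$. Remove the offset by a maximal coupling of the response.

The final law has $Y=F_0(X)+\xi$, with Gaussian $\xi$ independent of $X$. Each of the columns $Y,X_2,\dots,X_s$ has changed with probability at most $C\|g\|_1/s\le\varepsilon/2$.

It remains to check the final design. The function $\zeta(\cdot-\omega)-\zeta$ has supremum and variation at most $C\|g\|_\infty/s$. At a fixed argument, its variation in $x_1$ is at most $CV(g)/s$. Average over $J$ and, where needed, over $X_1$. The marginal and pair densities of $X_1,\dots,X_s$ then differ from 1 by functions whose supremum, and whose variation in either argument, are at most $Cc_2/s$.

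Hence $\bar v\le Cc_2$ and $\Lambda\le1+Cc_2$. For small $c_2$, conditions (c1) and (c4) hold, and Proposition 1(iii) gives (c5) with constant 10. The slopes in $F_0$ equal $A\ge a_1$, provided $c\le A$. All errors used so far are Gaussian, which proves the last assertion of the theorem.

*The term $\varepsilon\sqrt{\log(1/\varepsilon)}$.* Here $\varepsilon\le1/3$ and $\eta_0\le\varepsilon^{1/2}$, so $\|g\|_\infty\le c_2\varepsilon^{1/6}$. Let $B_1^2=\log(1/\varepsilon)/6\ge1/6$, and use the same uniform $X$ in both models.

In the first model let $Y=0$. In the second let $Y=B_1\,{\rm sign}\,g(X_1)$ with probability $|g(X_1)|/B_1$, and $Y=0$ otherwise. The second model has regression function $g(x_1)$, and
$$E(e^{\xi^2}\mid X)\le e^{c_2^2}+\|g\|_\infty B_1^{-1}e^{B_1^2}\le e^{c_2^2}+\sqrt6\,c_2\le2 .$$
The responses differ with probability $\|g\|_1/B_1\le\sqrt6\,c_2\varepsilon\le\varepsilon/2$. ∎

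### A.6. Proof of Theorem 3

Constants may now depend on $s$. By (A.3), $\Theta\le C$. So (A.8) gives $v(\Delta)\le C\lambda$ on $\mathcal E_1$. The function $\psi_j=\pi_jE(\Delta\mid X_j=\cdot)$ is therefore bounded and has $\|\psi_j\|_w\le C\lambda$.

Each $\Delta_j$ is Hölder of order $1/2$ with bounded constant. It is thus within $C\lambda^{1/2}$ of a bounded step function with $\lceil1/\lambda\rceil$ steps and variation at most $C\lambda^{-1/2}$. By (A.1), $|\int\Delta_j\psi_j|\le C\lambda^{1/2}$. At most $2s$ of the $\Delta_j$ are nonzero, so
$$E\Delta^2=\Delta_0E\Delta+\sum_j\int\Delta_j\psi_j\le C\lambda^{1/2}.$$
By (c1) and (c6), $\|\Delta_j\|_2^2\le M\,{\rm Var}\,\Delta_j(X_j)\le C\lambda^{1/2}$. The result follows because
$$\|\Delta_j\|_2^2=(\hat\beta_j-\beta_j)^2/12+\|\hat g_j-g_j\|_2^2 .\qquad∎$$

### A.7. Proof of Theorem 4

We may take $\mathcal V$ to be built on the true structure. Write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the $L_2$ norms under $P$ and $P_n$. By (c1), (c6) and equivalence of norms for polynomials on each knot interval,
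$$|h|_+\le C\sqrt{K_0}\,\|h\|_P,\qquad h\in\mathcal V.\tag{A.15}$$
In an orthonormal basis, the empirical Gram matrix thus differs from the identity by $O_p(K_0/\sqrt n)=o_p(1)$ in Frobenius norm. So the two norms are equivalent on $\mathcal V$ with probability tending to one.

Fix a linear covariate $j$, and let $\beta_j(h)$ denote its slope in $h$. By (c1) and (c6), the eigenvalues of $\Xi$ are bounded away from zero. The function $\phi^*=(\Xi^{-1}Z)_j$ satisfies $P\phi^*h=\beta_j(h)$ for all $h\in\mathcal V$ and for $h=F$.

By (c3), (c7) and spline approximation (de Boor (2001, Chapter XII)), there are $F^\circ,\phi^\circ\in\mathcal V$ with
$$|F-F^\circ|_++|\phi^*-\phi^\circ|_+\le CK_0^{-d},$$
where $F^\circ$ has the true linear components.

Define $\hat\phi\in\mathcal V$ by $P_n\hat\phi h=\beta_j(h)$ for all $h\in\mathcal V$. Let $h^o$ be the clean least squares fit. For $h\in\mathcal V$,
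$$P_n(\hat\phi-\phi^\circ)h=(P-P_n)\phi^*h+P_n(\phi^*-\phi^\circ)h,$$
$$P_n(h^o-F^\circ)h=P_n\xi h+P_n(F-F^\circ)h .$$
Summing variances over an orthonormal basis shows that both right sides are $O_p(\sqrt{K_0/n}+K_0^{-d})=O_p(K_0^{-d})$, uniformly over $\|h\|_P\le1$. Hence
$$\|\hat\phi-\phi^\circ\|_P+\|h^o-F^\circ\|_P=O_p(K_0^{-d}).$$
By (A.15) and $d>1/2$, it follows that $|\hat\phi|_+=O_p(1)$ and $|h^o-F|_+=o_p(1)$. In particular, $h^o$ is feasible in (2.3) with probability tending to one.

At most $(s+1)m$ rows have a changed response or a changed active covariate. Put $B_0=\sqrt{2\log(1/\varepsilon)}$. Uniformly over corruptions, feasible $h$ and $|\phi|_+\le1$, the average in (2.3) differs from $P_n(Y-h)\phi$ by at most
$$C\eta+P_n(|\xi|-B_0)_+=O_p(\eta),$$
where the last step follows as in (A.7).

The clean average vanishes at $h^o$. So the criterion (2.3) is $O_p(\eta)$ at $h^o$, and therefore also at $\tilde h$. Consequently
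$$|\beta_j^o-\tilde\beta_j|=|P_n(h^o-\tilde h)\hat\phi|=|P_n(Y-\tilde h)\hat\phi|=O_p(\eta).$$

For the limit law, note that $P\phi^*(F-F^\circ)=0$. Hence
$$\beta_j^o-\beta_j=P_n\hat\phi(Y-F^\circ)=P_n\phi^*\xi+P_n(\hat\phi-\phi^*)(\xi+F-F^\circ)+(P_n-P)\phi^*(F-F^\circ).$$
The function $\hat\phi$ depends only on the clean design, and $\|\hat\phi-\phi^*\|_n=O_p(K_0^{-d})$. The last two terms are thus $O_p(K_0^{-d}n^{-1/2}+K_0^{-2d})=o_p(n^{-1/2})$. If $\sqrt n\,\eta\to0$, then
$$\sqrt n(\tilde\beta-\beta)=\Xi^{-1}n^{-1/2}\sum_iZ_i\xi_i+o_p(1).$$
The $Z_i$ are bounded and the $\xi_i$ are sub-Gaussian, so Lindeberg's theorem completes the proof. ∎
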